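# Empirical Bayes Estimation for $L_1$ Regularization in High Dimensions: A Sharp Threshold for the Local Variational Approximation

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The regularization parameter of the lasso can be chosen by maximizing either the marginal likelihood or its local variational approximation (LVA). For one coefficient, the two choices are known to agree within a factor of two. We compare them when the number $d$ of coefficients grows in proportion to the sample size $n$. We assume Gaussian noise of known variance, a normalized design of bounded operator norm, and true coefficients of $L_1$ norm $o(d)$. Under these assumptions the exact choice always makes the lasso consistent for in-sample prediction, whereas the LVA has a sharp threshold. For i.i.d. sub-Gaussian designs it is consistent if and only if $\alpha=\lim d/n\ge1$, and for unit-norm tight frames if and only if $\alpha\ge2$. It is inconsistent for every design whose Gram matrix has limiting mean squared eigenvalue below two. For i.i.d. designs with $\alpha>1$ and a fixed sparse signal, the ratio of the two estimators tends to $\{4(\alpha+1)/(\alpha-1)\}^{1/5}$. Finally, a simple reweighting of the LVA is consistent for every design satisfying the assumptions.

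**key words:** *lasso regression, empirical Bayes, local variational approximation, phase transition, optimal transport*

## 1. Introduction

The lasso [1] is the posterior mode under a Laplace prior, so its regularization parameter can be estimated by maximizing the marginal likelihood [2], [3]. Because this likelihood is a non-conjugate integral, it is often replaced by the lower bound given by the local variational approximation (LVA) [4]–[6]. Two questions follow. Does the marginal likelihood tune the lasso properly, and can the LVA be used in its place?

Yoshida and Watanabe [7] solved the model with one coefficient. They showed that the exact and approximate estimators are infinite for the same data, which is the effect called automatic relevance determination (ARD). For all other data, the exact estimator is less than twice the approximate one. Their later work [8] treats group lasso models of dimensions one and three, and gives the ARD condition for general designs under a quasiconcavity hypothesis. In high dimensions, variational empirical Bayes has been analyzed for the mean-field approximation, with coefficients drawn from a prior [9], [10].

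We answer both questions for deterministic sparse coefficients, with $d$ proportional to $n$ and known noise variance. Under condition (A) of Sect. 2, the exact estimator gives a consistent lasso for every design. The LVA does not. For independent features it fails when $\lim d/n<1$ and succeeds when $\lim d/n\ge1$. Thus it fails in the regime with more data per coefficient.

A second-order expansion locates this threshold. The harder task is to show that, above the threshold, the LVA has no spurious global maximum at any bounded value of the regularization parameter. For this we derive an upper bound on the expected variational objective that holds for every design.

Section 2 defines the estimators, and Sect. 3 proves the threshold. Section 4 gives the asymptotic form of both estimators. Section 5 repairs the LVA. Related work and limitations are discussed in Sect. 6, and Sect. 7 concludes.

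## 2. Multi-Parameter Lasso Model

Let $X=(x_1,\dots,x_d)\in\mathbb R^{n\times d}$ and
$$y=Xw^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n).$$
We write $|\cdot|$ for the Euclidean norm, $G=X^\top X$, $K=XX^\top$ and $R=\|w^*\|_1$. Throughout, $g=\lambda^{-2}$ and $h\sim\mathcal N(0,1)$. A lasso solution $\hat w(\lambda)$ minimizes $\frac12|y-Xw|^2+\lambda\|w\|_1$, and $\hat w(\infty)=0$.

The prior $\frac\lambda2e^{-\lambda|w_j|}$ is the mixture of $\mathcal N(0,\gamma_j)$ over an exponential variable $\gamma_j$ of mean $2g$. Put $\Gamma=\operatorname{diag}(\gamma)$ and
$$\mathcal E(\gamma;y)=\tfrac12y^\top(I+X\Gamma X^\top)^{-1}y+\tfrac12\log\det(I+X\Gamma X^\top).$$
Up to a constant, the negative log marginal likelihood is
$$\Phi^{\rm EB}_\lambda(y)=-\log\mathbb E_we^{-|y-Xw|^2/2}=-\log\mathbb E_\gamma e^{-\mathcal E(\gamma;y)}.\tag{1}$$

The LVA inserts $|w_j|\le(w_j^2/\xi_j+\xi_j)/2$ into the prior and optimizes over $\xi_j>0$. Let $\gamma_j=\xi_j/\lambda$ and $\omega(t)=t-1-\log t$. The resulting lower bound on the prior is $\sqrt{\pi/(2e)}\,e^{-\omega(\gamma_j/g)/2}$ times the density of $\mathcal N(0,\gamma_j)$. Hence, up to a constant, the LVA replaces (1) by
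$$\Phi^{\rm LVA}_\lambda(y)=\min_{\gamma>0}\Big\{\mathcal E(\gamma;y)+\frac12\sum_j\omega(\gamma_j/g)\Big\}.\tag{2}$$

Both objectives tend to $\Phi_\infty(y)=|y|^2/2$ as $\lambda\to\infty$. Let $\hat\lambda_{\rm EB}$ and $\hat\lambda_{\rm LVA}$ be any global minimizers over $(0,\infty]$. For either objective, put
$$F_\lambda(y)=\tfrac12|y|^2-\Phi_\lambda(y).$$

We let $d\to\infty$ under the following condition.

**(A)** $n=O(d)$, $\|G\|\le L$ for a constant $L$, $\max_j\big||x_j|-1\big|\to0$, $d^{-1}\operatorname{tr}G^2\to\ell$, and $R=o(d)$.

We call an estimator $\hat\lambda$ *consistent* if
$$d^{-1}|X(\hat w(\hat\lambda)-w^*)|^2\to0\quad\text{in probability}.$$
Condition (A) forces $n\asymp d$. In the usual scaling, with features of variance one and coefficients $\beta$, we have $w^*=\sqrt n\beta$. The condition on $R$ then reads $\|\beta\|_1=o(\sqrt n)$, so the zero estimate is in general not consistent.

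Let $p_j(g)=[gG(I+gG)^{-1}]_{jj}$. We call the design *homogeneous with spectrum $\mu$* if $\mu$ is a probability measure on $[0,L]$ and, for every $g>0$,
$$\max_j|p_j(g)-p(g)|\to0,\qquad p(g)=\int\frac{gt}{1+gt}\,d\mu(t).$$

## 3. Empirical Bayes Estimators

**Theorem 1 (Main Result):** Assume (A).

(i) $\hat\lambda_{\rm EB}\to\infty$ in probability, and $\hat\lambda_{\rm EB}$ is consistent.

(ii) If $\ell<2$, there are constants $\Lambda<\infty$ and $c>0$ such that, with probability tending to one,
$$\hat\lambda_{\rm LVA}\le\Lambda,\qquad|X(\hat w(\hat\lambda_{\rm LVA})-w^*)|^2\ge cd,$$
and $\hat w(\hat\lambda_{\rm LVA})$ has at least $cd$ nonzero entries.

(iii) Suppose that the design is homogeneous, and that either $\mu$ is the Marchenko–Pastur law of mean one and ratio $\alpha\ge1$, or $\mu(\{0\})\ge1/2$. Then $\hat\lambda_{\rm LVA}\to\infty$ in probability, and $\hat\lambda_{\rm LVA}$ is consistent.

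By an *i.i.d. design* we mean that the entries of $\sqrt nX$ are independent copies of a fixed sub-Gaussian variable of mean zero and variance one, independent of $\varepsilon$. A *unit-norm tight frame* satisfies $|x_j|=1$ and $K=(d/n)I$.

**Corollary 1:** Let $d/n\to\alpha\in(0,\infty)$ and $R=o(d)$. For i.i.d. designs, $\hat\lambda_{\rm LVA}$ is consistent if and only if $\alpha\ge1$. For unit-norm tight frames, it is consistent if and only if $\alpha\ge2$.

(Proof of Corollary 1)

An i.i.d. design satisfies (A) almost surely with $\ell=1+\alpha$, by the standard norm bounds [11] and the Marchenko–Pastur theorem [12]. The Sherman–Morrison formula gives $p_j=gu_j/(1+gu_j)$, where $u_j=x_j^\top(I+gK-gx_jx_j^\top)^{-1}x_j$. By the Hanson–Wright inequality [11], all $u_j$ are within $o(1)$ of
$$n^{-1}\operatorname{tr}(I+gK)^{-1}=1-n^{-1}\sum_jp_j.$$
Thus the design is homogeneous with Marchenko–Pastur spectrum, for which
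$$g=\frac{p}{(1-p)(1-\alpha p)},\qquad p=p(g).\tag{3}$$
A tight frame has $\ell=\alpha$ and $p_j=g/(1+gd/n)$, so it is homogeneous with $\mu(\{0\})=1-1/\alpha$. In both cases, parts (ii) and (iii) cover all $\alpha$. □

(Proof of Theorem 1)

We reduce the problem to the sign of $\mathbb EF_\lambda(\varepsilon)$, the expected gain over $\lambda=\infty$ under pure noise. The following elementary facts are proved in Appendix A.

**Lemma 1:** Under (A), both objectives have the following properties.

(a) $\Phi_\lambda(y)+d\log\lambda$ is nondecreasing in $\lambda$.

(b) $\Phi_\lambda$ and $F_\lambda$ are even and convex in $y$, and their gradients have norm at most $|y|$. For $m\ge2$, $\mathbb E|F_\lambda(\varepsilon)-\mathbb EF_\lambda(\varepsilon)|^m\le C_md^{m/2}$.

(c) $|\Phi_\lambda(y+Xv)-\Phi_\lambda(y)|\le\lambda\|v\|_1$.

(d) If $\|X^\top\theta\|_\infty\le\lambda/2$, then
$$\theta^\top y-(\tfrac12+2Lg)|\theta|^2\le\Phi_\lambda(y)\le\tfrac12|y|^2+g\operatorname{tr}G.$$

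(e) For large $d$, $\Phi_\lambda(y)\ge d\,\phi(\lambda)$, where $\phi$ does not depend on $d$ or $y$, and $\phi(\lambda)\to\infty$ as $\lambda\to0$.

The next lemma decouples penalties placed on arbitrarily correlated directions.

**Lemma 2:** Let $\psi:\mathbb R\to[0,\infty]$ be even, convex, lower semicontinuous and finite near zero. For any $v_1,\dots,v_d\in\mathbb R^n$,
$$\mathbb E\min_u\Big\{|u-\varepsilon|^2+\sum_j\psi(v_j^\top u)\Big\}\le-\sum_j\log\mathbb Ee^{-\psi(|v_j|h)}.$$

(Proof of Lemma 2)

Put $f(u)=\sum_j\psi(v_j^\top u)$. Let $\nu$ have density proportional to $e^{-f}$ with respect to $\mathcal N(0,I)$. By Caffarelli's contraction theorem [13], there is a 1-Lipschitz gradient $T$ of a convex function with $T(\varepsilon)\sim\nu$.

The change of variables formula [14] and Gaussian integration by parts give
$$\begin{aligned}\mathrm{KL}(\nu\|\mathcal N(0,I))&=\mathbb E\big[\tfrac12|T|^2-\tfrac12|\varepsilon|^2-\log\det DT\big]\\&=\tfrac12\mathbb E|T-\varepsilon|^2+\mathbb E\operatorname{tr}\omega(DT).\end{aligned}$$
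The eigenvalues of $DT$ lie in $(0,1]$, where $\omega(t)\ge(1-t)^2/2$. Since $T-\varepsilon$ has mean zero, the Gaussian Poincaré inequality gives $\mathbb E\|DT-I\|_F^2\ge\mathbb E|T-\varepsilon|^2$. Hence $\mathrm{KL}\ge\mathbb E|T-\varepsilon|^2$.

Taking $u=T(\varepsilon)$, we bound the left side of the lemma by $\mathrm{KL}+\mathbb E_\nu f=-\log\mathbb Ee^{-f(\varepsilon)}$. Šidák's inequality [15] states that
$$\mathbb P\Big(\bigcap_j\{|v_j^\top\varepsilon|\le c_j\}\Big)\ge\prod_j\mathbb P(|v_j^\top\varepsilon|\le c_j).$$
Integrating it over the level sets of $e^{-\psi}$ gives $\mathbb Ee^{-f(\varepsilon)}\ge\prod_j\mathbb Ee^{-\psi(|v_j|h)}$. □

For $s>0$ and $0<a\le1$, define
$$J(s,a)=-\log\mathbb E\big[\{(1-sh^2)_+e^{sh^2}\}^a\big].$$
This function is continuous and increasing in both arguments. We have $1-(1-z)_+e^z\le(z^2+z^3)/2$ for $z\ge0$, and therefore
$$J(s,a)\le\tfrac32s^2+8s^3\qquad(s\le1/16).\tag{4}$$

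**Lemma 3:** For any design, let $p_j=p_j(g)$, $\max_j(1-p_j)\le a\le1$ and $s_j=g\,p_j'(ag)$. Then
$$2\,\mathbb EF^{\rm LVA}_\lambda(\varepsilon)\le\sum_j\big\{p_j(ag)+p_j+(1-p_j)\log(1-p_j)+J(s_j,a)\big\}-\log\det(I+gG).\tag{5}$$

(Proof of Lemma 3)

Put $t_j=\gamma_j/g$. The expansion of $\det(I+\Gamma G)$ in principal minors shows that its logarithm is convex in $(\log t_j)_j$. Its tangent at $t=1$ gives
$$\log\det(I+X\Gamma X^\top)\ge\log\det(I+gG)+\sum_jp_j\log t_j.$$
For any $\theta$, with $z_j=g(x_j^\top\theta)^2$, we also have
$$|y|^2-y^\top(I+X\Gamma X^\top)^{-1}y\le|y-\theta|^2+\sum_jt_jz_j.$$
If $z<1$ and $0<1-p\le a$, then
$$\begin{aligned}\sup_{t>0}\{tz-p\log t-\omega(t)\}&=p+(1-p)\log\frac{1-p}{1-z}\\&\le p+(1-p)\log(1-p)+az+\psi(\sqrt z).\end{aligned}$$
Here $\psi(q)=-a\{\log(1-q^2)+q^2\}$ for $|q|<1$, and $\psi(q)=\infty$ otherwise. This $\psi$ is even and convex.

Let $C=I+agK$ and $u=C\theta$. Completing the square and using $C\succeq I$, we get
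$$|y-\theta|^2+a\sum_jz_j\le y^\top(I-C^{-1})y+|u-y|^2.$$
Set $y=\varepsilon$, minimize over $u$, and apply Lemma 2 with $v_j=\sqrt g\,C^{-1}x_j$. Since $|v_j|^2=s_j$ and $\operatorname{tr}(I-C^{-1})=\sum_jp_j(ag)$, we obtain (5). □

**Lemma 4:** Under (A), as $d\to\infty$ and $\lambda\to\infty$ in any manner,
$$\mathbb EF^{\rm EB}_\lambda(\varepsilon)=\{-\ell+o(1)\}\frac d{\lambda^4},\qquad\mathbb EF^{\rm LVA}_\lambda(\varepsilon)=\Big\{\frac{2-\ell}4+o(1)\Big\}\frac d{\lambda^4}.\tag{6}$$
Moreover, there is a $\lambda_1$ such that $\mathbb EF_\lambda^{\rm EB}(\varepsilon)\le-\frac d2\max(\lambda,\lambda_1)^{-4}$ for all $\lambda$ and all large $d$.

(Proof of Lemma 4)

*Lower bounds.* Fix $\tau>1$. Put $\eta(b)=\min(b^2,\tau)-1$ and $t_j=1+g\eta(x_j^\top\varepsilon)$, and take $\gamma_j=gt_j\zeta_j$.

For the LVA, let $\zeta_j=1$ and use this $\gamma$ in (2). For the exact objective, let the $\zeta_j$ be independent exponentials of mean 2, and use the law of $\gamma$ as a trial distribution in (1). Its divergence from the prior is $\sum_j\omega(t_j)$. With $m=\mathbb E\zeta_j$, we have in both cases
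$$F_\lambda(\varepsilon)\ge\mathbb E_\zeta\big[\tfrac12|\varepsilon|^2-\mathcal E(\gamma;\varepsilon)\big]-\frac m2\sum_j\omega(t_j).$$
With $M=X\Gamma X^\top$, the expression in brackets is at least
$$\tfrac12(\varepsilon^\top M\varepsilon-\operatorname{tr}M)-\tfrac12\varepsilon^\top M^2\varepsilon+\tfrac14\operatorname{tr}M^2-\tfrac16\operatorname{tr}M^3.$$
Here $\operatorname{tr}M^3\le L^3\sum_j\gamma_j^3$. Also $\mathbb E_\zeta M^2=g^2\{m^2K^2+\operatorname{Var}(\zeta)K+o(1)\}$ in operator norm, uniformly in $\varepsilon$. Therefore
$$\frac{\mathbb EF_\lambda(\varepsilon)}{g^2d}\ge\frac m2\mathbb E[\eta(h)(h^2-1)]-\frac m4\mathbb E\eta(h)^2-\frac{m^2\ell+\operatorname{Var}\zeta}4-o(1).$$
As $\tau\to\infty$, both expectations tend to 2, and the bound becomes
$$\frac m2-\frac{m^2\ell}4-\frac{\operatorname{Var}\zeta}4.\tag{7}$$
This equals $(2-\ell)/4$ for the LVA and $-\ell$ for the exact objective.

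*Upper bound for the LVA.* Use (5) with $a=1-\min_jp_j=1-g+o(g)$. Up to errors $o(g^2d)$, we have
$$\sum_jp_j(ag)=g\operatorname{tr}G-(1+\ell)g^2d,\qquad\log\det(I+gG)=g\operatorname{tr}G-\tfrac\ell2g^2d.$$
By (4) and $s_j\le g|x_j|^2$, the remaining terms total at most $(\frac12+\frac32+o(1))g^2d$. Thus the right side of (5) is at most $(1-\ell/2+o(1))g^2d$.

*Upper bound for the exact objective.* The function $e^{F_\lambda}$ is the density of $Xw+\varepsilon$ relative to $\mathcal N(0,I)$, with $w$ drawn from the prior. For $B\succeq0$, put $N=X^\top B(I+B)^{-1}X$. Jensen's inequality applied to $F_\lambda(\varepsilon)-\frac12\varepsilon^\top B\varepsilon$ gives
$$\mathbb EF_\lambda(\varepsilon)\le\tfrac12\operatorname{tr}B-\tfrac12\log\det(I+B)+\log\mathbb E_we^{-w^\top Nw/2}.\tag{8}$$
Take $B=2gK$. The first two terms total at most $g^2\operatorname{tr}G^2$. Moreover $\|N\|\le\sigma:=2gL^2$ and $\operatorname{tr}N=2g\operatorname{tr}G^2+O(g^2d)$. By inequality (A·2) of Appendix A, the last term is at most
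$$\sum_j\log\mathbb E(1+\sigma\gamma_j)^{-N_{jj}/(2\sigma)}\le-g\operatorname{tr}N+O(g^4d).$$
Hence the right side of (8) is at most $-g^2\operatorname{tr}G^2+O(g^3d)$, which proves (6).

For $\lambda\ge\lambda_1$ with $\lambda_1$ large, this bound is at most $-g^2d/2$, because $\ell\ge1$. For fixed $B$, the right side of (8) is nondecreasing in $\lambda$, by scaling $w$. This covers $\lambda<\lambda_1$. □

We need one more consequence of Lemma 2. Let $\theta_\kappa$ be the projection of $\varepsilon$ onto $\{\theta:\|X^\top\theta\|_\infty\le\kappa\}$, and put $N_\kappa=|\varepsilon-\theta_\kappa|^2$. Take $\psi=0$ on $[-\kappa,\kappa]$ and $\psi=\infty$ elsewhere. For large $d$, Lemma 2 and the Poincaré inequality give
$$\mathbb EN_\kappa\le-d\log\mathbb P(|h|\le\kappa/2),\qquad\operatorname{Var}N_\kappa\le4n.\tag{9}$$

**Lemma 5:** Assume (A). Suppose that one of the objectives satisfies $\limsup_dd^{-1}\mathbb EF_\lambda(\varepsilon)\le-c(\lambda)$ for all $\lambda\in(0,\infty)$, with $c$ continuous and positive. Then its minimizer $\hat\lambda$ tends to infinity in probability and is consistent.

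(Proof of Lemma 5)

Fix $\Lambda$. For some $c'>0$, we have $\sup_{\lambda\le\Lambda}F_\lambda(\varepsilon)\le-c'd$ with probability tending to one. For small $\lambda$ this follows from Lemma 1(e). On the remaining compact interval it follows from (b) on a fine finite grid and (a) between grid points. By (c),
$$\inf_{\lambda\le\Lambda}\Phi_\lambda(y)\ge\tfrac12|\varepsilon|^2+c'd-\Lambda R.$$
Now apply (c) and (d) at a sequence $\lambda_d\to\infty$ with $\lambda_dR=o(d)$. This gives
$$\Phi_{\hat\lambda}(y)\le\tfrac12|\varepsilon|^2+o(d).\tag{10}$$
Thus $\hat\lambda\to\infty$ in probability.

Let $H_\lambda(w)=\frac12|y-Xw|^2+\lambda\|w\|_1-\frac12|\varepsilon|^2$ and $u=X(w-w^*)$. Splitting $\varepsilon=\theta_\kappa+(\varepsilon-\theta_\kappa)$ in $\varepsilon^\top u$ gives
$$H_\lambda(w)\ge\tfrac14|u|^2+(\lambda-\kappa)\|w\|_1-\kappa R-N_\kappa.\tag{11}$$
Let $\kappa\to\infty$ so slowly that $\kappa R=o(d)$ and $\mathbb P(\kappa\le\hat\lambda/4)\to1$. Then $N_\kappa=o_P(d)$ by (9). If $\hat\lambda=\infty$, (10) and (11) with $w=0$ give the claim.

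Otherwise put $\tilde w=\hat w(\hat\lambda/2)$ and $\theta=y-X\tilde w$, and let $V$ be the optimal value of this lasso problem. Its optimality conditions give $\|X^\top\theta\|_\infty\le\hat\lambda/2$ and $V=\theta^\top y-\frac12|\theta|^2\ge\frac12|\theta|^2$. Lemma 1(d) then yields $\Phi_{\hat\lambda}(y)\ge(1-4L\hat\lambda^{-2})V$.

By (10), $H_{\hat\lambda/2}(\tilde w)\le o_P(d)$, so (11) gives $\hat\lambda\|\tilde w\|_1=o_P(d)$. Consequently
$$H_{\hat\lambda}(\hat w(\hat\lambda))\le H_{\hat\lambda}(\tilde w)\le o_P(d).$$
A second use of (11) proves consistency. □

Part (i) follows from Lemmas 4 and 5.

*Part (ii).* By Lemma 4 and Lemma 1(b), (c), there are fixed $\lambda_0$ and $c_0>0$ such that $\Phi^{\rm LVA}_{\lambda_0}(y)\le\frac12|\varepsilon|^2-2c_0d$ with probability tending to one. For $\lambda\ge\Lambda\ge2\kappa$, Lemma 1(d) with $\theta=\theta_\kappa$ gives
$$\Phi^{\rm LVA}_\lambda(y)\ge\tfrac12|\varepsilon|^2-\tfrac12N_\kappa-\kappa R-2L\Lambda^{-2}|\varepsilon|^2.$$
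Choose the constants $\kappa$ and then $\Lambda$ large. By (9), the right side exceeds $\frac12|\varepsilon|^2-c_0d$ with probability tending to one, and then $\hat\lambda_{\rm LVA}\le\Lambda$.

Put $u=X(\hat w(\hat\lambda_{\rm LVA})-w^*)$. The optimality conditions give $|x_j^\top(\varepsilon-u)|\le\Lambda$, so
$$L|u|^2\ge|X^\top u|^2\ge\sum_j(|x_j^\top\varepsilon|-\Lambda)_+^2.$$
The last sum has mean of order $d$ and, by the Poincaré inequality, variance $O(d)$. This proves the lower bound on $|u|^2$.

Suppose that the solution has at most $\delta d$ nonzero entries. Then $u$ lies in one of at most $(e/\delta)^{\delta d}$ fixed subspaces, each spanned by $Xw^*$ and $\lfloor\delta d\rfloor$ columns. A union bound for chi-squared variables shows that, with probability tending to one, the projections of $\varepsilon$ onto all of them have squared norm at most $C\delta\log(e/\delta)d$. Comparison with $w^*$ gives $\frac12|u|^2\le\varepsilon^\top u+\Lambda R$, and hence
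$$|u|^2\le4C\delta\log(e/\delta)d+4\Lambda R.$$
For small $\delta$ this contradicts the lower bound.

*Part (iii).* We use the following inequality, proved in Appendix B.

**Lemma 6:** Let $\mu$ be as in (iii) and $g>0$. Put $p=p(g)$, $a=1-p$, $r=p(ag)$, $s=gp'(ag)$ and
$$Q=\int\log(1+gt)\,d\mu(t)-r-p-a\log a.$$
Then $J(s,a)<Q$.

Since $|p_j''|\le2L^2$, homogeneity implies that $p_j'\to p'$ uniformly in $j$. Also $\log\det(I+gG)=\sum_j\int_0^gp_j(t)\,dt/t$. Thus (5) with $a=1-\min_jp_j$ gives
$$\limsup_dd^{-1}\mathbb EF^{\rm LVA}_\lambda(\varepsilon)\le\tfrac12\{J(s,1-p)-Q\}<0.$$
This bound is continuous in $\lambda$, so Lemma 5 applies. □

## 4. Asymptotic Expansion

For a fixed sparse signal, the leading terms of the estimators are explicit. The proof is in Appendix C.

**Theorem 2:** Consider an i.i.d. design with $d/n\to\alpha\in(0,\infty)$. Let $w^*=\sqrt n(\beta,0,\dots,0)$ for a fixed nonzero $\beta\in\mathbb R^k$, so that $R=\sqrt n\|\beta\|_1$. Then
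$$\hat\lambda_{\rm EB}=\{1+o_P(1)\}\Big(\frac{4(\alpha+1)d}R\Big)^{1/5}.$$
If $\alpha>1$, then also
$$\hat\lambda_{\rm LVA}=\{1+o_P(1)\}\Big(\frac{(\alpha-1)d}R\Big)^{1/5}.$$

In this setting, Theorems 1 and 2 give the limit in probability
$$\frac{\hat\lambda_{\rm EB}}{\hat\lambda_{\rm LVA}}\to\begin{cases}\infty&(\alpha<1),\\[2pt]\{4(\alpha+1)/(\alpha-1)\}^{1/5}&(\alpha>1).\end{cases}$$
This is the counterpart of the one-parameter bound $\hat\lambda_{\rm EB}/\hat\lambda_{\rm LVA}<2$ of [7]. The displayed limit is below 2 exactly when $\alpha>9/7$.

## 5. Modified Local Variational Approximation

The failure in Theorem 1(ii) can be removed by changing two constants in (2). Let $\hat\lambda_{\rm mod}$ minimize
$$\Phi^{\rm mod}_\lambda(y)=\min_{\gamma>0}\Big\{\mathcal E(4\gamma;y)+2\sum_j\omega(\lambda^2\gamma_j)\Big\}.\tag{12}$$
This problem has the same number of variational parameters as the LVA.

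**Theorem 3:** Under (A) alone, $\hat\lambda_{\rm mod}$ is consistent.

(Proof of Theorem 3)

Consider the design $(X,X,X,X)$ with true coefficients $(w^*,0,0,0)$. It satisfies (A) and has the same lasso fit as $X$ for every $\lambda$. Its LVA objective is (12), because the convexity of $\omega$ makes the four copies of each $\gamma_j$ equal at the optimum. The projection onto its row space has diagonal entries at most $1/4$. It therefore suffices to prove that the LVA is consistent for every design with this last property that satisfies (A).

Let $\mu_j$ be the spectral measure of $G$ at the $j$th coordinate vector. It has mass at most $1/4$ away from zero. With $v=gt/(1+gt)$, Hölder's inequality gives $\int v^m\,d\mu_j\ge4^{m-1}p_j^m$.

Take $a=1$ in (5). Then
$$\sum_jp_j-\log\det(I+gG)=\sum_j\int\{v+\log(1-v)\}\,d\mu_j\le-\sum_j\big(2p_j^2+\tfrac{16}3p_j^3\big).$$
Also $s_j=\int v(1-v)\,d\mu_j\le p_j(1-4p_j)\le1/16$, so (4) gives $J(s_j,1)\le\frac32p_j^2+2p_j^3$. Finally, $p_j+(1-p_j)\log(1-p_j)\le(p_j^2+p_j^3)/2$.

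The quadratic terms cancel, and $\mathbb EF_\lambda^{\rm LVA}(\varepsilon)\le-\sum_jp_j^3$. Since $p_j\ge g|x_j|^2/(1+gL)$, Lemma 5 applies. □

## 6. Discussion

### 6.1 The Effect of ARD

With one coefficient and pure noise, the LVA selects $\lambda=\infty$ with probability about 0.68 [7]. By Theorem 1(ii), this probability tends to zero whenever $\ell<2$. This includes the identity design, the case singled out for further study in [7].

The three terms of (7) explain why. The first is the gain from adapting the $d$ variances $\gamma_j$ to the noise. The second is the cost of adding variance that the data do not contain, and it grows with the correlation between features. The third comes from averaging over $\gamma$. In the exact marginal likelihood, the third term cancels the first. The LVA optimizes over $\gamma$ and has no third term, so only correlation can offset its gain.

### 6.2 Relation to Earlier Work

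The results of [9], [10] concern recovery of a prior by a mean-field bound. In particular, [10] finds a transition in the optimality of that estimate as the dimension grows. Here the coefficients are deterministic, the variational posterior has a full covariance matrix, and the criterion is the error of the tuned lasso. Spurious structure created by a variational approximation is also known for topic models [16].

The convexity of the LVA problem, used in Lemma 1, is due to Seeger and Nickisch [5]. The first part of the proof of Lemma 2 is the transport proof of Talagrand's inequality [17], with the remainder bounded by a Poincaré inequality. That idea appears in [18], and [19] contains related improvements. Its role here is to provide, together with Šidák's inequality, the bound (5) for arbitrary designs.

### 6.3 Limitations

The theorems concern global optimizers and known noise variance. The constants in Theorem 1(ii) are not evaluated, and the failure may become visible only for large $d$. We do not claim that $\ell\ge2$ alone suffices for an arbitrary design, and we do not determine the growth rate of $\hat\lambda_{\rm LVA}$ at $\alpha=1$.

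Consistency also does not mean rate optimality. The order $d^{1/10}$ in Theorem 2 is asymptotically larger than the usual choice $\sqrt{2\log d}$.

## 7. Conclusion

Under (A), the exact empirical Bayes estimator tunes the lasso consistently. Its local variational approximation does so exactly when $\lim d/n\ge1$ for i.i.d. designs, and exactly when $\lim d/n\ge2$ for unit-norm tight frames. Below these thresholds it selects a positive fraction of all features, even from pure noise. The reweighted objective (12) is consistent for all designs satisfying (A).

## Appendix A: Proof of Lemma 1

The objective (2) is the minimum over $(w,\gamma)$ of
$$\tfrac12|y-Xw|^2+\tfrac12\sum_j\Big(\frac{w_j^2}{\gamma_j}+\lambda^2\gamma_j\Big)+\tfrac12\log\det(\Gamma^{-1}+G)-d\log\lambda-\frac d2.\tag{A·1}$$

(a) This is immediate from (1) and (A·1).

(b) Evenness is clear. The function $F^{\rm EB}_\lambda$ is a logarithmic Laplace transform, and $F_\lambda^{\rm LVA}$ is a supremum of convex quadratics, so both are convex. The function $\Phi^{\rm EB}_\lambda$ is convex because convolution preserves log-concavity.

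For the LVA, $\det(\Gamma^{-1}+G)=\sum_S\det G_{SS}\prod_{j\notin S}\gamma_j^{-1}$ is a sum of log-convex functions. Hence (A·1) is jointly convex in $(y,w,\gamma)$, and $\Phi_\lambda^{\rm LVA}$ is convex.

Two convex functions with sum $|y|^2/2$ have 1-Lipschitz gradients. These gradients vanish at zero by evenness. The moment bound follows from the Gaussian inequality $\mathbb E|F-\mathbb EF|^m\le C_m\mathbb E|\nabla F|^m$ [20].

(c) In (1), shift $w$ by $v$. In (A·1), shift $w$ by $v$ and increase $\gamma_j$ by $|v_j|/\lambda$. The determinant does not increase, and each of $w_j^2/\gamma_j$ and $\lambda^2\gamma_j$ increases by at most $\lambda|v_j|$.

(d) The upper bound follows from Jensen's inequality in (1), and from the choice $\gamma_j=g$ in (2).

For the lower bound, use $\frac12|y-Xw|^2\ge\theta^\top(y-Xw)-\frac12|\theta|^2$, and put $z_j=g(x_j^\top\theta)^2\le1/4$. The moment generating function of the prior gives
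$$\Phi^{\rm EB}_\lambda(y)\ge\theta^\top y-\tfrac12|\theta|^2+\sum_j\log(1-z_j).$$
For the LVA, drop the nonnegative log determinant in (2) and use $\min_t\{\omega(t)-tz\}=\log(1-z)$. This gives the same bound with the last sum halved. Finally, $\log(1-z_j)\ge-2z_j$ and $\sum_jz_j\le Lg|\theta|^2$.

(e) Suppose that $Y$ has columns $Y_j$ and $\|Y\|^2\le\sigma$. Then
$$\log\det(I+Y\Gamma Y^\top)\ge\sum_j\frac{|Y_j|^2}\sigma\log(1+\sigma\gamma_j).\tag{A·2}$$
Indeed, a unit eigenvector $u$ of $Y\Gamma Y^\top$ has eigenvalue $\sum_j\gamma_j(u^\top Y_j)^2$, and the weights $(u^\top Y_j)^2/\sigma$ sum to at most one. Apply the concavity of $\log(1+\cdot)$ and sum over an orthonormal eigenbasis.

With $Y=X$, we obtain $\mathcal E(\gamma;y)\ge(4L)^{-1}\sum_j\log(1+L\gamma_j)$ for large $d$. In either (1) or (2), this bound separates into $d$ equal terms, each tending to infinity with $g$. □

## Appendix B: Proof of Lemma 6

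### B.1 Reduction to the Marchenko–Pastur Law with $\alpha=1$

Let $\chi(x)$ be the derivative of $\log g$ with respect to $x=p(g)$. Then
$$\int\log(1+gt)\,d\mu=\int_0^px\chi(x)\,dx,\qquad s=\frac1{a\chi(r)}.$$
Keep $p$ fixed, and use the subscript 1 for the case $\alpha=1$. Since $J$ increases in $s$, the reduction follows once we show $s\le s_1$ and $Q\ge Q_1$.

*Marchenko–Pastur laws.* Equation (3) gives
$$\chi(x)=\frac1x+\frac1{1-x}+\frac\alpha{1-\alpha x},\qquad\frac1r+\alpha r=1+\frac1p.$$
Thus $\partial r/\partial\alpha=r^3/(1-\alpha r^2)>0$. For $\alpha\ge1$, the expression
$$\chi(r)=1+\frac1p+\frac1{1-r}+\alpha\Big(\frac1{1-\alpha r}-r\Big)$$
increases in both $\alpha$ and $r$, so $s\le s_1$. Using $r\le p$ and $2p\le1+\alpha p^2$, we also get
$$\frac{\partial Q}{\partial\alpha}=\int_0^p\frac{x\,dx}{(1-\alpha x)^2}-\frac{r^3}{1-\alpha r^2}\ge\frac{p^2}{2(1-\alpha p)}-\frac{p^3}{1-\alpha p^2}\ge0.$$

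*Laws with $\mu(\{0\})\ge1/2$.* Write $\mu=(\delta_0+\mu')/2$ and $v=gt/(1+gt)$. Then $p<1/2$, and
$$s=\int\frac{v(1-v)}{(1-pv)^2}\,d\mu,\qquad Q+p+a\log a=\int\Big\{-\log(1-v)-\frac{av}{1-pv}\Big\}\,d\mu.$$
The second derivatives of the two integrands are
$$\frac{4p-2-2p(2-p)v}{(1-pv)^4}\le0,\qquad\frac1{(1-v)^2}-\frac{2ap}{(1-pv)^3}\ge0.$$
By Jensen's inequality, we may assume that $v=2p$ under $\mu'$. In that case
$$\chi(x)=\frac1x+\frac2{1-2x},\qquad\frac1r=1+\frac1p-\frac p{1-p}.$$
Since $p/(1+p)\le r_1\le p$, we have
$$0\le\frac1{r_1}-\frac1r=\frac p{1-p}-r_1\le\frac{2p^2}{1-p^2}\le2r_1.$$
Also $2/(1-2r)-2/(1-r_1)\ge2r_1$. Hence $\chi(r)\ge\chi_1(r_1)$, which gives $s\le s_1$. Finally,
$$Q-Q_1=\int_0^p\frac{2x^2\,dx}{(1-x)(1-2x)}-(r-r_1)\ge\frac23p^3+\frac32p^4-\frac{2p^4}{1-p^2}\ge0.$$

### B.2 Bounds on $J$

We now take $\alpha=1$. With $\Delta=1-r+r^2$ and $0<r<1$, we have
$$p=\frac r\Delta,\qquad s=\frac{r\Delta}{1-r^2},\qquad Q=p-r+\sum_{k\ge2}\Big(\frac3k-\frac1{k-1}\Big)p^k.\tag{A·3}$$
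Both $p$ and $s$ increase with $r$. The series has positive coefficients, beginning with $\frac12,\frac12,\frac5{12}$.

For $s\ge1/2$, we have $e^{-J(s,1)}\ge(2\pi s)^{-1/2}\int_{-1}^1(1-q^2)\,dq$. Hence
$$J(s,a)\le\tfrac12\log(9\pi s/8)\qquad(s\ge1/2).\tag{A·4}$$

For smaller $s$ we use a polynomial bound. Let $0\le p_0\le p$ and $b=1-p_0$. On $[0,1]$, the function $1-\{(1-z)e^z\}^b$ is the composition of $1-(1-u)^b$ with $u=1-(1-z)e^z$. Its Taylor coefficients are therefore nonnegative and sum to one. The first nonzero ones, those of $z^2,z^3,z^4$, are $b/2$, $b/3$ and $b/4-b^2/8\le1/8$. So for all $z\ge0$,
$$1-\{(1-z)_+e^z\}^a\le b\Big(\frac{z^2}2+\frac{z^3}3\Big)+\frac{z^4}8+\frac{1+20p_0}{24}z^5.$$
We use this bound on $\{|h|\le c\}$ and the bound 1 elsewhere. With $q=\mathbb P(|h|>c)$ and $m_k=\mathbb E[h^{2k};|h|\le c]$, we obtain
$$\frac{1-e^{-J(s,a)}}{s^2}\le U(s):=\frac q{s^2}+(1-p_0)\Big(\frac{m_2}2+\frac{m_3s}3\Big)+\frac{m_4s^2}8+\frac{(1+20p_0)m_5s^3}{24}.$$
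The moments satisfy $m_0=1-q$ and $m_k=(2k-1)m_{k-1}-\sqrt{2/\pi}\,c^{2k-1}e^{-c^2/2}$.

The table compares $U$ with a function $W$ at the endpoints of five intervals.

- In the first three rows, $p_0=s+2s^2$ and $W(s)=1.5+4.5s$.
- In the last two rows, $p_0=0.19$ and $W(s)=2.1(1-1.05s^2)$.

The values of $q$, $m_k$ and $U$ are rounded up, and those of $W$ are rounded down.

| Interval | $c$ | $q$ | $m_2$ | $m_3$ | $m_4$ | $m_5$ | $U$ at endpoints | $W$ at endpoints |
|---|---|---|---|---|---|---|---|---|
| (0, 0.075] | ∞ | 0 | 3 | 15 | 105 | 945 | 1.5, 1.833 | 1.5, 1.837 |
| [0.075, 0.1] | 3.5 | 0.000466 | 2.906 | 13.62 | 84.1 | 619 | 1.811, 1.918 | 1.837, 1.950 |
| [0.1, 0.15] | 3 | 0.0027 | 2.673 | 11.22 | 59.1 | 358 | 1.900, 2.061 | 1.950, 2.175 |
| [0.147, 0.2] | 2.5 | 0.01242 | 2.153 | 7.34 | 30.0 | 136 | 1.906, 1.947 | 2.052, 2.011 |
| [0.2, 0.38] | 2 | 0.04551 | 1.352 | 3.31 | 9.31 | 28.5 | 1.957, 1.684 | 2.011, 1.781 |

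In each row $W$ is concave and $U$ is convex. For the first three rows, convexity holds because the coefficients $m_4/8-m_2-m_3/3$ of $s^2$ and $m_5/24-2m_3/3$ of $s^3$ are positive, as are the higher ones. Hence $U\le W$ on each whole interval.

### B.3 Comparison with $Q$

**(i) $r\le1/6$.** Here $s<0.15$. The identity
$$(p/s-1-2s)\Delta^2(1-r^2)=r^2(2-12r+17r^2-14r^3+7r^4-2r^5)$$
shows that $p\ge s+2s^2$. The first three rows give $1-e^{-J}\le D:=1.5s^2+4.5s^3<0.05$. Therefore $J\le D+0.53D^2$.

Next, $r(1-r)\le s\le r-r^2+2r^3$ and $1/\Delta\le1+r$. Bernoulli's inequality gives
$$\begin{aligned}\frac{p-r}{s^2}=(1+r)^2\Big(1-\frac{r^2}\Delta\Big)^3&\ge(1+r)^2(1-3r^2-3r^3)\\&\ge1+2r-6r^2+12r^3\ \ge\ 1+2s-4s^2.\end{aligned}$$
The middle inequality uses $21r+9r^2+3r^3\le4$. Substituting this bound and $p\ge s+2s^2$ into (A·3), we get
$$Q\ge D+s^4\Big(\frac{17}{12}+\frac{28}3s+\frac{37}3s^2\Big)>D+0.53D^2,$$
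where the last inequality holds coefficient by coefficient.

**(ii) $1/6\le r\le1/2$.** Here $0.147<s\le1/2$, $p>0.19$ and $p\ge1.16r$. The convex function $1.3\Delta^2+r^2$ is below one at both endpoints, so $p/s=(1-r^2)/\Delta^2\ge1.3$. Since $(p-r)/p^2=1-2r+2r^2-r^3$, (A·3) gives
$$Q/p^2\ge1.5-1.42r+2.06r^2\ge1.25.$$
Thus $Q>2.1s^2$.

If $s\le0.38$, the last two rows give $1-e^{-J}\le s^2W(s)\le1-e^{-2.1s^2}$. If $s>0.38$, then (A·4) gives $J\le J(1/2,1)<0.29<2.1s^2$. In both cases $J<Q$.

**(iii) $r\ge1/2$.** Here $p\ge2/3$, $s\ge1/2$ and $as=r(1-r)/(1+r)\le1/6$. By (A·4), $J\le\frac12\log(1/a)-0.26$. By (A·3), $Q\ge\log(1/a)-p$. Hence
$$Q-J\ge-\tfrac12\log(1-p)-p+0.26.$$
The right side is positive at $p=2/3$ and increases thereafter. □

## Appendix C: Proof of Theorem 2

Let $b=\alpha+1$ for the exact objective, and $b=(\alpha-1)/4>0$ for the LVA. Put
$$\rho(\lambda)=bd\lambda^{-4}+\lambda R,\qquad\Psi(\lambda)=\Phi_\lambda(y)-\tfrac12|\varepsilon|^2.$$
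The minimizer of $\rho$ is $\lambda_0=(4bd/R)^{1/5}\asymp d^{0.1}$, and $\rho(\lambda_0)\asymp d^{0.6}$. Lemma 4 and Lemma 1(b), (c) give
$$\Psi(\lambda_0)\le\{1+o_P(1)\}\rho(\lambda_0).\tag{A·5}$$

We need a matching lower bound. By Theorem 1, we may restrict attention to $\lambda\ge\Lambda_d$ for some deterministic $\Lambda_d\to\infty$. For $\lambda\le d$, Lemma 1(a) allows us to round $\lambda$ down to the grid $\{e^{i/d}\}\cap[1,d]$ with an error of at most one. This grid has $O(d\log d)$ points.

Let $S=\{1,\dots,k\}$, and let a circle denote quantities for the design without these columns. With probability tending to one, the following hold at all grid points.

- $F_\lambda(\varepsilon)$ and $F^\circ_\lambda(\varepsilon)$ are within $d^{0.55}$ of their expectations given $X$. This follows from Lemma 1(b) with $m=40$.
- $|x_j^\top\nabla\Phi^\circ_\lambda(\varepsilon)|\le\log d$ for $j\in S$. Indeed, $x_j$ is independent of this gradient, whose norm is at most $|\varepsilon|$.
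- $|\varepsilon|^2\le2n$, $\|X^\top\varepsilon\|_\infty\le\log d$, and $\max_{i\ne j}|G_{ij}|\le n^{-1/2}\log d$.

For $\Lambda_d\le\lambda\le d^{0.09}$, Lemmas 1(c) and 4 give $\Psi(\lambda)\ge bd^{0.64}/2-O(d^{0.59})$. For $\lambda>d$, Lemma 1(d) with $\theta=y$ gives $\Psi(\lambda)\ge cd$ for some $c>0$. By (A·5), neither range contains the minimizer.

Let $d^{0.09}\le\lambda\le d$ and $\delta=1/d$. Both objectives satisfy
$$\Phi_\lambda(y)\ge\min_{v\in\mathbb R^k}\big\{\Phi^\circ_\lambda(\varepsilon+X_Sv)+(1-\delta)\lambda\|w_S^*-v\|_1\big\}-k\log d.\tag{A·6}$$
For (1), this follows from $\mathbb Ee^{(1-\delta)\lambda|w_j|}=1/\delta$. For (2), remove the columns in $S$ from the log determinant, use $\omega(t)\ge(1-\delta)t+\log\delta$, and minimize $w_j^2/\gamma_j+(1-\delta)\lambda^2\gamma_j$ over $\gamma_j$ for $j\in S$.

Put $T=d^{0.45}$ and $f(v)=\Phi_\lambda^\circ(\varepsilon+X_Sv)-\Phi^\circ_\lambda(\varepsilon)$. For $\|v\|_1\le T$, convexity and the gradient bound give $f(v)\ge-T\log d$.

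For such $v$, the vector $\theta=\varepsilon+X_Sv$ satisfies $\|X^{\circ\top}\theta\|_\infty\le2\log d\le\lambda/2$. Lemma 1(d) therefore gives $\Phi_\lambda^\circ(\theta)=\frac12|\theta|^2+O(d^{0.82})$. Since $T^2=d^{0.9}$, it follows that $f(v)\ge cT^2$ when $\|v\|_1=T$. By convexity, $f(v)\ge cT\|v\|_1\ge d^{0.2}\|v\|_1$ whenever $\|v\|_1\ge T$.

Insert these two bounds on $f$ into (A·6), and use $\|w_S^*-v\|_1\ge R-\|v\|_1$ and $T=o(R)$. Together with Lemma 4 for $X^\circ$, this gives, uniformly on the range,
$$\Psi(\lambda)\ge\{1-o(1)\}\big\{bd\lambda^{-4}+\min(\lambda,d^{0.2})R\big\}-O(d^{0.55}).$$
Comparison with (A·5) shows that $\hat\lambda<d^{0.2}$ with probability tending to one, and that $\rho(\hat\lambda)\le\{1+o_P(1)\}\rho(\lambda_0)$. The function $\rho(t\lambda_0)/\rho(\lambda_0)=(t^{-4}+4t)/5$ is strictly convex with minimum at $t=1$. Hence $\hat\lambda/\lambda_0\to1$ in probability. □
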